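\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\NTA}{\mathrm{NTA}_1}
\newcommand{\rNTA}{\text{reach-}\mathrm{NTA}_1}
\newcommand{\rresNTA}{\text{reach-}\mathrm{NTA}_1^{\mathrm{res}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\clk}[1]{\langle #1\rangle}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Restart}{\mathrm{Restart}}
\newcommand{\Grow}{\mathrm{Grow}}
\newcommand{\even}{\mathsf{even}}
\newcommand{\odd}{\mathsf{odd}}
\newcommand{\none}{\mathsf{none}}

\title{One-clock synthesis problems:\\ a short proof of undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasota, Lehaut, Parreaux and Pi\'orkowski proved that eight synthesis problems for timed B\"uchi--Landweber games are undecidable when the winning condition is given by a nondeterministic one-clock timed automaton with B\"uchi acceptance. In one of the eight cases their automata use a restricted kind of $\varepsilon$-transitions.

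We give a short, self-contained proof of this theorem. All cases share one encoding of ordinary two-counter machines, and the only undecidability result used is the halting problem. The exceptional case is proved both with and without the $\varepsilon$-transitions, already for reachability conditions.
\end{abstract}

\section{Introduction}

Timed automata~\cite{AD94} are finite automata equipped with clocks. Their nondeterministic version is not closed under complement and has an undecidable universality problem. With a single clock, universality becomes decidable over finite words~\cite{OW04}, but not over infinite ones~\cite{ADOW05,LW08}.

\paragraph{Timed games and synthesis problems.}
In the timed version of B\"uchi--Landweber games~\cite{BL69}, a player called Timer chooses letters and delays, and a player called Monitor answers with letters. A nondeterministic timed automaton describes the plays won by one of them, the \emph{owner}. One asks whether a designated player, the \emph{agent}, has a winning strategy, or a winning finite controller. These three binary choices give eight problems.

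Clemente, Lasota and Pi\'orkowski~\cite{CLP20} studied the existence of a controller for Monitor when Timer is the owner, in a framework that allows $\varepsilon$-transitions in winning conditions. They showed decidability for a fixed number of controller clocks, and undecidability otherwise; see also~\cite{Pio22}.

Lasota, Lehaut, Parreaux and Pi\'orkowski~\cite{LLPP26} then proved all eight problems undecidable for one-clock automata. They reduce from four different problems: one-clock universality~\cite{LW08}, sampled universality~\cite{AKY07}, and repeated reachability and boundedness of lossy counter machines~\cite{Mayr03,Sch10}. The last two reductions use separate encodings. The first of these needs a protocol with four ranked types of errors. The second needs a pool of fractional parts declared in advance, and \emph{1-resetting} automata, whose clocks silently return to $0$ on reaching $1$. The authors expect that this extension can be avoided.

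\paragraph{Contribution.}
We prove the undecidability theorem of~\cite{LLPP26} directly from two-counter machines, with one encoding and one timed gadget. A computation is written as a sequence of rows of dominoes, and a position may have a \emph{parent} in the preceding row. A one-clock automaton can verify that one position is the parent of another, and the parent relation is injective whatever Timer does. Consequently the only way to cheat in a simulation is to change the length of the rows. Each of our three games controls that length by a short argument.

Monitor's protocol shrinks to a single question: is the parent of the current position even, odd, or absent? A wrong answer counts only when a parent exists, so the winning condition never has to verify that a timestamp is \emph{absent} from the past. This removes the need for the pool and for the 1-resetting extension. The same proof applies with that extension too, so we recover the statement of~\cite{LLPP26} in its original form as well.

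Several ideas are borrowed. Matching letters one time unit apart goes back to Alur and Dill~\cite{AD94}. Restarting a simulation within a space budget, so that losses become harmless, is Mayr's technique~\cite{Mayr03,Sch10}. Detecting infinitely many insertions through a monotone sequence of timestamps, as in Section~\ref{sec:monitor}, is due to Abdulla, Deneux, Ouaknine and Worrell~\cite{ADOW05}. Letting Monitor report errors, and tying its memory to boundedness, comes from~\cite{CLP20,Pio22,LLPP26}. Our final argument on guards adapts one from~\cite{LLPP26}, which also has an example forcing Monitor to recall what happened one time unit earlier. What we add is the common encoding and the parity question. We prove everything we need from these techniques.

\paragraph{Outline.}
Section~\ref{sec:problems} defines the problems and states the theorem. Section~\ref{sec:machines} presents the encoding. Sections~\ref{sec:monitor}, \ref{sec:timer} and~\ref{sec:church} each treat one game.

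\section{Timed synthesis problems}\label{sec:problems}

We use the setting of~\cite{LLPP26}. A \emph{timed word} is a finite or infinite sequence $(a_1,t_1)(a_2,t_2)\cdots$ of letters with rational timestamps $0\le t_1\le t_2\le\cdots$. Its \emph{untiming} is $a_1a_2\cdots$.

\paragraph{Timed automata.}
A timed automaton has finitely many locations, some initial and some accepting, and finitely many clocks, which start at $0$. Each of its finitely many transitions reads a letter, tests a guard, and then resets some clocks. A guard is a conjunction of comparisons between a clock and a natural number.

Write $\clk t$ for the value of a clock $t$ time units after its last reset. In the \emph{ordinary} semantics, which is the default, $\clk t=t$. In the \emph{1-resetting} semantics, $\clk t$ is the fractional part of $t$. Thus $\clk 1$ is $1$ or $0$, respectively.

By $\NTA$ we denote nondeterministic one-clock automata with B\"uchi acceptance. They are effectively closed under union and recognise all $\omega$-regular conditions on the untiming. An automaton in $\rNTA$ instead accepts an infinite word when some prefix has a run ending in an accepting location. Adding an accepting sink turns it into an $\NTA$. The 1-resetting version of $\rNTA$ is denoted by $\rresNTA$.

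\paragraph{Timed games.}
A game consists of finite alphabets $\mathrm T$ and $\mathrm M$, an automaton $\mathcal A$ over $\mathrm T\times\mathrm M$, and a choice of owner and agent among Timer and Monitor. In round $j$, Timer picks $a_j\in\mathrm T$ and a rational delay $\tau_j\ge0$, and Monitor replies with $b_j\in\mathrm M$. The \emph{play} is the timed word $(a_1,b_1,t_1)(a_2,b_2,t_2)\cdots$, where $t_j=\tau_1+\dots+\tau_j$. The owner wins if $\mathcal A$ accepts the play, and the other player wins otherwise.

A \emph{strategy} chooses each move as a function of the opponent's moves so far. It is \emph{winning} if its player wins all plays that follow it. At most one player has a winning strategy. A \emph{controller} is a strategy with a finite presentation:
\begin{itemize}
\item For Monitor, it is a complete deterministic timed automaton over $\mathrm T$ whose transitions output replies. It may have any number of clocks, and has the same semantics as $\mathcal A$.
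\item For Timer, it is a first move together with a deterministic finite automaton over $\mathrm M$ whose transitions output the next move $(a,\tau)$.
\end{itemize}

\paragraph{Timed synthesis problems.}
Given a game, \emph{reactive synthesis} asks for the existence of a winning strategy for the agent, and \emph{Church synthesis} for the existence of a winning controller.

\begin{theorem}\label{thm:main}
For every choice of owner and agent, reactive synthesis and Church synthesis are undecidable for winning conditions in $\NTA$. When Timer is the owner and Monitor is the agent, Church synthesis is undecidable already for $\rNTA$, and also for $\rresNTA$ (with 1-resetting controllers).
\end{theorem}

\paragraph{Summary of results.}
Theorem~\ref{thm:main} is the union of the three results in Table~\ref{tab:results}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Owner & Problems & Winning condition & Reduction from & Result\\
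\hline
Monitor & all four & $\NTA$ & halting & Theorem~\ref{thm:monitor}\\
\hline
Timer & reactive, either agent; & $\NTA$ & halting & Theorem~\ref{thm:timer}\\
 & Church, agent Timer & & & \\
\hline
Timer & Church, agent Monitor & $\rNTA$, $\rresNTA$ & boundedness & Theorem~\ref{thm:church}\\
\hline
\end{tabular}
\caption{The three reductions, all from ordinary two-counter machines.}
\label{tab:results}
\end{table}

\section{Counter machines}\label{sec:machines}

A \emph{two-counter machine} $\M$ has a finite set $S$ of states, an initial state $s_0$, a halting state $s_h$, and finitely many instructions $(s,\mathit{op},s')$. The operation $\mathit{op}$ increments a counter $c\in\{1,2\}$, decrements it if it is positive, or tests that it is zero. Machines are deterministic: a configuration $(s,n_1,n_2)$ has at most one successor, and none if $s=s_h$. The run starts in $(s_0,0,0)$. The machine \emph{halts} if the run reaches $s_h$, and is \emph{bounded} if the run visits finitely many configurations.

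Halting is undecidable~\cite{Min67}. So is boundedness: an unbounded machine does not halt, and for a bounded one we can decide halting by simulating it until it stops or repeats a configuration.

From now on $\M$ is fixed. All constructions will be effective in $\M$.

\paragraph{Encoding of runs of $\M$.}
A \emph{snapshot} is a word $sv$ with $s\in S$ and $v\in\{0,1,2\}^*$. It represents the configuration with state $s$ in which counter $c$ equals the number of letters $c$ in $v$. The letters $0$ are free space. A snapshot is \emph{initial} if it lies in $s_00^*$, \emph{full} if it has no $0$, and \emph{reachable} if it represents a configuration on the run of $\M$.

Our alphabet consists of \emph{dominoes}, that is, pairs of a top and a bottom symbol:
\[
\Sigma=\bigl((S\cup\{\star\})\times S\bigr)\ \cup\ \bigl(\{0,1,2,\star\}\times\{0,1,2\}\bigr).
\]
The symbol $\star$ is needed only in Section~\ref{sec:church}. A domino with bottom in $S$ is a \emph{head}. Cutting a word before each head divides it into \emph{rows}. We write $\dom\alpha\beta$ for the word of dominoes with top $\alpha$ and bottom $\beta$.

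Let $\Step$ be the set of rows $\dom{sv}{s'v'}$, with $sv$ a snapshot, for which $\M$ has an instruction $(s,\mathit{op},s')$ such that
\begin{itemize}
\item $\mathit{op}$ increments $c$, and $v'$ is $v$ with one $0$ replaced by $c$; or
\item $\mathit{op}$ decrements $c$, and $v'$ is $v$ with one $c$ replaced by $0$; or
\item $\mathit{op}$ tests $c$ for zero, $v$ has no $c$, and $v'=v$.
\end{itemize}
This is a regular language. If the top of such a row is reachable, then so is its bottom.

\paragraph{Parents.}
Let $(a_1,t_1)(a_2,t_2)\cdots$ be any timed word over $\Sigma$, and take either semantics. Position $i$ is a \emph{parent} of position $j$, and $j$ is a \emph{child} of $i$, if
\begin{enumerate}
\item[(P1)] $j$ lies in the row following that of $i$, and the top of $a_j$ equals the bottom of $a_i$;
\item[(P2)] $\clk{t_j-t_i}=\clk 1$, and $0<\clk{t_p-t_i}<1$ for all $i<p<j$.
\end{enumerate}

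Our timed gadget is the \emph{checker}, a deterministic automaton with one clock $x$. When started at position $i$, it resets $x$ and stores the bottom of $a_i$. It then reads on, counting heads up to two, and stops at the first position $j$ where $0<x<1$ fails. It \emph{succeeds} there if $x=\clk1$ and (P1) holds. So it succeeds at $j$ exactly when $j$ is a child of $i$.

\begin{lemma}\label{lem:unique}
In either semantics, every position has at most one parent and at most one child.
\end{lemma}
\begin{proof}
By (P2), $t_j-t_i$ is an integer, and $t_p-t_i$ is not for $i<p<j$. Hence $i$ and $j$ are consecutive occurrences of the same fractional part, and each determines the other.
\end{proof}

Two consecutive finite rows are \emph{matched} if the parent relation is a bijection between their positions. By Lemma~\ref{lem:unique}, if all positions of the first row have children, then the second is at least as long. If all positions of the second have parents, then it is at most as long. In both cases, \emph{rows of equal length are matched}.

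\begin{lemma}\label{lem:sound}
In either semantics, let $u_0,\dots,u_m$ be consecutive rows, with $u_k$ and $u_{k+1}$ matched for all $k<m$. If the bottom of $u_0$ is an initial snapshot and $u_1,\dots,u_m\in\Step$, then the bottom of $u_m$ is reachable.
\end{lemma}
\begin{proof}
By (P1), the top of $u_{k+1}$ is a permutation of the bottom of $u_k$, so they represent the same configuration. Induction on $k$ concludes.
\end{proof}

\paragraph{Honest encodings.}
A \emph{chain} is a sequence of rows in which the top of each row, apart from a possible final $\star$, equals the bottom of the previous one. We use two immediate facts.
\begin{enumerate}
\item[(F1)] Suppose $\M$ reaches a configuration $\gamma$, and up to that point the sum of the counters is at most $n$. Then a possibly empty chain of $\Step$ rows leads from $s_00^n$ to a snapshot representing $\gamma$.
\item[(F2)] Let $u_0,u_1,\dots$ be a chain of rows of length at most $n$. Number the dominoes of each row from $0$, and give domino $p$ of $u_k$ the timestamp $k+p/n$. Then, in either semantics, domino $p$ of $u_k$ is the parent of domino $p$ of $u_{k+1}$.
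\end{enumerate}

To repeat a halting run forever, define the $\omega$-regular language
\[
H=(\Restart\cdot\Step^*)^\omega,
\qquad\text{where}\quad
\Restart=\Bigl\{\dom{s_h\,v}{s_0\,0^{|v|}} : v\in\{0,1,2\}^*\Bigr\}.
\]

\begin{lemma}\label{lem:halt}
\begin{enumerate}
\item If $\M$ halts, then a controller for Timer produces, regardless of Monitor's replies, a timed word $w_\M$ with the following properties. Its untiming is in $H$, every position has a child, every position outside the first row has a parent, and for some $n$ the timestamps in row $k$ are $k+p/n$, for $0\le p<n$.
\item If some timed word has its untiming in $H$, and all but finitely many of its rows are matched with the next row, then $\M$ halts.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{1.} By (F1), for some $n$ a chain $u_1,\dots,u_m$ of $\Step$ rows leads from $s_00^{n-1}$ to a snapshot $s_hv$. Let $u_0$ be the $\Restart$ row with top $s_hv$. Then $(u_0u_1\cdots u_m)^\omega$ is a chain of rows of length $n$, and (F2) turns it into $w_\M$. The letters are periodic and all delays after the first equal $1/n$, so a controller can produce them.

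\textbf{2.} Take two successive $\Restart$ rows $u_0$ and $u_{m+1}$ after the last mismatch, with $\Step$ rows $u_1,\dots,u_m$ between them. The bottom of $u_m$ is reachable by Lemma~\ref{lem:sound}. It is a permutation of the top of $u_{m+1}$, so its state is $s_h$.
\end{proof}

\section{Monitor is the owner}\label{sec:monitor}

\begin{theorem}\label{thm:monitor}
When Monitor is the owner, reactive and Church synthesis are undecidable for $\NTA$ winning conditions, for either agent.
\end{theorem}

\paragraph{The idea of reduction.}
We require every position to have a child, so that rows never shrink. If they grow forever, their timestamps must drift, and one clock can see this.

\paragraph{The timed game.}
Let $\mathrm T=\Sigma$, and let $\mathrm M$ be a singleton, which we ignore. A \emph{drift} is a sequence of positions $(p_k)_{k\ge k_0}$, with $p_k$ in row $k$, such that $t_{p_k}-k$ is monotone in $k$ and not eventually constant. Monitor wins if
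\begin{enumerate}
\item[(a)] the untiming is not in $H$; or
\item[(b)] some position has no child; or
\item[(c)] there is a drift.
\end{enumerate}
Each condition is recognised by an $\NTA$. Condition (a) is $\omega$-regular. For (b), guess the position, start the checker, and accept if it never succeeds. For (c), guess the positions $p_k$ and reset $x$ at each of them. Before each reset after the first, test $x\ge1$, and visit an accepting location when the inequality is strict. A second copy does the same with $x\le1$.

\paragraph{Correctness of reduction.}
The next lemma settles all four problems of Theorem~\ref{thm:monitor}.

\begin{lemma}
If $\M$ halts, then Timer has a winning controller. Otherwise Monitor has one.
\end{lemma}
\begin{proof}
If $\M$ halts, Timer plays $w_\M$, which satisfies neither (a) nor (b). It has no drift, since $t_{p_k}-k$ can take only $n$ values.

For the second statement, we show that if Timer wins some play, then $\M$ halts. Monitor's trivial controller is then winning whenever $\M$ does not halt. So consider a play satisfying none of (a)--(c), and let
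\[
X_k=\{t_p-k : p\text{ is a position in row }k\}.
\]
Every position has a child, so by (P2) the timestamps strictly increase and $X_k\subseteq X_{k+1}$. In particular, $|X_k|$ is the length of row $k$.

If $\bigcup_kX_k$ is infinite, it contains a strictly monotone sequence $r_0,r_1,\dots$. Choose $k_0<k_1<\cdots$ with $r_l\in X_{k_l}$. For $k_l\le k<k_{l+1}$, let $p_k$ be the position in row $k$ with $t_{p_k}-k=r_l$. This is a drift, a contradiction.

Hence the length of the rows is eventually constant. From then on consecutive rows are matched, and $\M$ halts by Lemma~\ref{lem:halt}.
\end{proof}

\section{Timer is both the owner and the agent}\label{sec:timer}

The game of this section also covers reactive synthesis for Monitor.

\begin{theorem}\label{thm:timer}
When Timer is the owner, the following are undecidable for $\NTA$ winning conditions: reactive synthesis for either agent, and Church synthesis with Timer as the agent.
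\end{theorem}

\paragraph{The idea of reduction.}
We now require almost every position to have a parent, so that rows eventually stop growing. Monitor points out the positions that have none.

\paragraph{The timed game.}
Let $\mathrm T=\Sigma$ and $\mathrm M=\{\even,\odd,\none\}$. Parents in a play are those in Timer's timed word. The reply $b_j$ is \emph{wrong} if $j$ has a parent $i$ and $b_j$ is not the parity of $i$. In particular, $\none$ is wrong exactly when a parent exists. (The two parities will matter only in Section~\ref{sec:church}.) Timer wins if
\begin{enumerate}
\item[(a)] some reply is wrong; or
\item[(b)] Timer's letters form a word in $H$, and Monitor replies $\none$ only finitely often.
\end{enumerate}
For (a), an $\NTA$ guesses $i$, stores its parity, starts the checker, and inspects the reply at the position where it succeeds. Condition (b) is $\omega$-regular.

\paragraph{Correctness of reduction.}
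Theorem~\ref{thm:timer} follows from the next lemma.

\begin{lemma}
If $\M$ halts, then Timer has a winning controller. Otherwise Monitor has a winning strategy.
\end{lemma}
\begin{proof}
If $\M$ halts, Timer plays $w_\M$. A reply $\none$ outside the first row is wrong, so (a) or (b) holds.

Otherwise, let Monitor reply with the parity of the parent if there is one, and with $\none$ if there is not. This depends only on the past, is well defined by Lemma~\ref{lem:unique}, and excludes (a). Suppose (b) holds. Then all but finitely many positions have parents. The length of the rows is therefore eventually nonincreasing, and so eventually constant. From then on consecutive rows are matched, and $\M$ halts by Lemma~\ref{lem:halt}, a contradiction.
\end{proof}

\section{Timer is the owner but not the agent}\label{sec:church}

\begin{theorem}\label{thm:church}
When Timer is the owner and Monitor is the agent, Church synthesis is undecidable for $\rNTA$ winning conditions, and for $\rresNTA$ winning conditions.
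\end{theorem}

Fix either semantics. The proof is the same for both.

\paragraph{The idea of reduction.}
Timer starts with a row of length one. Whenever the snapshot is full, Timer may restart the simulation with one more cell. Rows can then become arbitrarily long exactly when $\M$ is unbounded. A controller can report the parities of parents in rows of bounded length, but not in arbitrarily long ones.

\paragraph{The timed game.}
Keep the alphabets and the notion of a wrong reply from Section~\ref{sec:timer}. Define the regular language
\[
G=\dom{\star}{s_0}\cdot(\Step\cup\Grow)^*,
\qquad\text{where}\quad
\Grow=\Bigl\{\dom{\alpha\,\star}{s_0\,0^{|\alpha|}} : \alpha\text{ is a full snapshot}\Bigr\}.
\]
A position is \emph{new} if the top of its domino is $\star$. A finite play is \emph{live} if Timer's letters form a prefix of a word in $G$, and Monitor has replied $\none$ only at new positions.

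Timer wins if, for some $j$, the first $j-1$ rounds form a live play and $b_j$ is wrong.

Being live is a regular property of the untiming. Running a finite automaton for it alongside the automaton for wrong replies gives a one-clock reachability automaton for this condition.

\paragraph{Correctness of reduction.}
We show that Monitor has a winning controller if and only if $\M$ is bounded, which proves Theorem~\ref{thm:church}.

\begin{lemma}
If $\M$ is bounded, then Monitor has a winning controller.
\end{lemma}
\begin{proof}
Choose $N\ge1$ such that no reachable snapshot of length $N$ is full. We first prove the following claim.
\begin{quote}
\emph{In a live play where every position that is not new has a parent, all rows have length at most $N+1$.}
\end{quote}
A row has at most one new position, and a $\Step$ row has none. By Lemma~\ref{lem:unique}, a row is thus longer than its predecessor by at most one, and a $\Step$ row is not longer at all. So it suffices to show that every row except the last, possibly unfinished, one has length at most $N$.

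Suppose $u$ is the first of these rows to be longer. Then $u$ is a $\Grow$ row of length $N+1$, and its predecessor has length $N$. Let $u_0$ be the last row before $u$ that is not in $\Step$, and let $u_1,\dots,u_m$ be the rows between $u_0$ and $u$. The bottom of $u_0$ is initial, and
\[
N\ge|u_0|\ge|u_1|\ge\dots\ge|u_m|=N.
\]
Hence these rows are matched, and the bottom of $u_m$ is reachable by Lemma~\ref{lem:sound}. The $N$ positions of $u$ that are not new have distinct parents, which exhaust $u_m$. None of these $N$ positions has top $0$, so the bottom of $u_m$ is full. This contradicts the choice of $N$ and proves the claim.

Let $K=2N+2$. The controller uses $K$ checkers in rotation, each with its own clock. It starts one at every position, remembers the parity of that position, and follows the checker for the next $K$ positions before reusing it. If a checker succeeds, the controller outputs the remembered parity, and otherwise it outputs $\none$. So at position $j$ it outputs the parity of $i$ if $j$ has a parent $i\ge j-K$, and $\none$ in all other cases.

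Suppose its reply at $j$ is wrong and the preceding play is live. Then $j$ has a parent $i<j-K$. In the preceding play, every position that is not new received a parity as its reply, and therefore has a parent. So the claim applies to that play. The positions $i,\dots,j-1$ lie within two of its rows, which gives $j-i\le2(N+1)=K$, a contradiction.
\end{proof}

\begin{lemma}
If $\M$ is unbounded, then Monitor has no winning controller.
\end{lemma}
\begin{proof}
Suppose a controller with $m$ clocks is winning, and let $L=2m+2$.

The sum of the counters is unbounded and changes by at most one in each step. So for every $n$ there is a first moment when it equals $n$, and it is smaller before that. By (F1), a chain of $\Step$ rows leads from $s_00^n$ to a full snapshot. A $\Grow$ row then leads to $s_00^{n+1}$. Starting with $\dom{\star}{s_0}$ and doing this for $n=0,\dots,L-1$, we obtain a chain $u_0\cdots u_r\in G$ in which the bottom of $u_r$ is $s_00^L$.

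Timer plays this chain with the timestamps of (F2) for row length $L+1$, and then plays the head $\dom{s_0}{s_0}$ at time $r+1$. This head begins the $\Grow$ row with $\alpha=s_0$, so the letters still form a prefix of a word in $G$. Every position that is not new has a parent. The controller never replies $\none$ at such a position, because the first such reply would be wrong and would follow a live play. So the whole play is live.

For any $p\in\{1,\dots,L\}$, Timer can continue with $\dom00$ after the delay $p/(L+1)$. The parent of this position is domino $p$ of $u_r$. The controller must answer with the parity of that parent, so its reply alternates as $p$ runs from $1$ to $L$.

However, each of its $m$ clocks takes an integer value for at most one delay in $(0,1)$. So one of the $m+1$ disjoint intervals
\[
\Bigl[\frac{2q-1}{L+1},\ \frac{2q}{L+1}\Bigr],\qquad q=1,\dots,m+1,
\]
contains no such delay. The same guards hold at both of its endpoints. The controller therefore gives the same reply for $p=2q-1$ and $p=2q$, a contradiction.
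\end{proof}

Theorems~\ref{thm:monitor}, \ref{thm:timer} and~\ref{thm:church} together prove Theorem~\ref{thm:main}.

\section{Conclusion}

All eight undecidability results follow from one observation: an injective parent relation between rows of equal length is a bijection. The three games differ in how they make the length stabilise or stay bounded. The last game needs no $\varepsilon$-transitions, which confirms the expectation expressed in~\cite{LLPP26}.

We have treated only the undecidability theorem. The separate results of~\cite{LLPP26} on when strategies can be replaced by controllers, and the analogues for register automata announced there, are neither used nor reproved here.

\end{document}
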